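# POOL OR TAG: THE COMPLEXITY OF FINDING A ROBUST CURRICULUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial training can supply pretraining data for in-context reinforcement learning (RL): an adversary selects environments, experts solve them, and the results are pooled and distilled. We ask whether such a search can find a robust curriculum when one is known to exist. Suppose distillation over $n$ environments has average regret at most $\varepsilon$ under every curriculum. A classical fixed-point argument then gives one curriculum with *worst-case* regret at most $2\varepsilon$. We prove that finding one with worst-case regret below $1-\varepsilon$ is PPAD-hard, even for explicit MDPs with 87 states. With simulator access to general MDPs, it unconditionally takes $\exp(n^{\Omega(1)})$ calls. We then determine how much of the adversarial process must be kept apart. Standard reweighting succeeds with $O(\log n)$ separately tagged curricula, and we show that polynomial-cost search needs $\Omega(\log n/(\log\log n)^2)$. Tags of $(1+o(1))\log_2\log n$ bits are therefore necessary and sufficient. Finally, we show that a pooled adversarial loop attains worst-case regret $4\varepsilon^{1/(H+1)}$ at horizon $H$, and $4\sqrt\varepsilon$ for a model that commits to one expert per episode.

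## 1 INTRODUCTION

BRIDGE (Anonymous, 2026) obtains robust control by distilling disturbance-specific experts into a frozen, context-conditioned policy. Its CORE pipeline selects training environments by uniform sampling and adversarial search, then pools the resulting examples. Its analysis takes the curriculum as given. Under coverage and smoothness conditions in dimension $d$, it converts average regret $u$ into worst-case regret of order $u^{1/(d+1)}$.

**Curriculum Design as a Search Problem.** This leaves a question about the pipeline itself: *if distillation works on average, can adversarial search find a curriculum on which it works in the worst case?* The usual minimax reasoning does not answer it. That reasoning produces a mixture of policies, whereas CORE produces a mixture of datasets. Training on a mixture is a different operation from mixing trained models.

**Pooling is intractable.** We construct families that are favorable to BRIDGE. The robust controller earns $1/2$, every expert earns $1$, and distillation earns at least $1-\varepsilon$ on average under every curriculum. Some curriculum earns $1-2\varepsilon$ in every environment. Nevertheless, any curriculum that earns more than $\varepsilon$ in every environment reveals an approximate Nash equilibrium of an arbitrary binary-action game.

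**How many rounds must be kept apart?** One can avoid pooling by writing the index of the adversarial round into the context. Logarithmically many rounds then suffice by a standard argument. Our main result shows that this is optimal up to a factor $(\log\log n)^2$, although one curriculum would suffice if it could be found (Theorem 4.1).

**When pooling works.** The hard families use long episodes in which the model redraws an expert at each step. Bounding the number of draws gives a constructive conversion from average to worst-case regret, with no dimension or smoothness assumption (Theorem 4.2).

## 2 PRELIMINARIES

**Environments.** Let $\mathcal E$ be a family of $n\ge2$ horizon-$H$ MDPs with common finite state and action sets. Transitions and rewards may depend on time, and the total reward of an episode lies in $[0,1]$. Environment $e$ has optimal return $J^*(e)$ and an optimal Markov expert $\pi_e$. The best worst-case return of a policy without context is $V^{\rm rob}$. Logarithms are natural unless a base is shown.

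**Distillation.** A fixed collector runs $N\ge1$ episodes in $e$ and produces a context $\xi\sim B_e$. A *curriculum* is a distribution $p$ on $\mathcal E$. As in Lee et al. (2023), pretraining draws $e\sim p$, a context, and an independent full-support query $(s,h)$, and labels the query with $\pi_e$. We grant unlimited data, exact optimization, and the same collector in training and deployment. The trained model is then the posterior expert predictor of BRIDGE:

$$
q_p(a\mid\xi,s,h)=\sum_e p(e\mid\xi)\,\pi_e(a\mid s,h),\qquad p(e\mid\xi)\propto p(e)B_e(\xi). \tag{1}
$$

On contexts of probability zero under $p$, we use the uniform prior instead. The context is frozen during evaluation. Write $\bar J(p,e)$ for the expected return of $q_p$ in $e$, and $R_e(p)=J^*(e)-\bar J(p,e)$ for its regret. The family is **$\varepsilon$-distillable** if

$$
\sum_e p(e)R_e(p)\le\varepsilon\qquad\text{for every curriculum }p. \tag{2}
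$$

**Access Models.** With *tabular access*, a procedure receives all transition and reward tables, the experts, and the collector. With *simulator access*, it receives $\mathcal E$ as an index set, the state and action sets, and $H$. One call samples a reward and next state at any $(e,h,s,a)$, or samples an action from an expert, the collector, or $q_p$ for any chosen $p$. Retraining and all other computation are free in this second model.

## 3 FROM POOLED TO TAGGED CURRICULA

Two observations frame the problem. Both use established arguments, reproduced in Appendix A.1.

**Lemma 3.1 (One curriculum exists).** *Every $\varepsilon$-distillable family has a curriculum $p$ with $\max_eR_e(p)\le2\varepsilon$.*

This is the fixed-point idea behind the neutral measures of Levin (1976). It gives no efficient way to find $p$.

**Tagging.** Given curricula $p_1,\dots,p_T$, generate each training example by drawing $t$ uniformly, drawing $e\sim p_t$, and prepending $t$ to the context. Given tag $t$, the trained model is $q_{p_t}$. At deployment, draw one tag uniformly and keep it fixed. The regret in $e$ is then $T^{-1}\sum_tR_e(p_t)$. Deleting the tags from the same examples gives regret $R_e(T^{-1}\sum_tp_t)$.

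**Proposition 3.2 (Logarithmically many tags suffice).** *For an $\varepsilon$-distillable family, multiplicative weights finds $T=\lceil2\varepsilon^{-1}\log n\rceil$ curricula such that, with probability at least $3/4$,*

$$
\max_e\frac1T\sum_{t=1}^TR_e(p_t)\le3\varepsilon .
$$

*Its cost is polynomial in $n,H,N,1/\varepsilon$ and, with tabular access, the input length.*

This is the reduction of Freund & Schapire (1999) and R. Chen et al. (2017), with distillation as the average-case solver.

## 4 GUARANTEES FOR CURRICULUM SEARCH

Fix $0<\varepsilon<1/8$. Call a family **favorable** if:

- it is $\varepsilon$-distillable;
- $J^*(e)=1$ for every $e$, and $V^{\rm rob}=1/2$;
- its collector is an exact max-min controller;
- its horizon is at most $|\mathcal E|$, and it has at most $|\mathcal E|+1$ actions.

On a favorable family, both constructions of Section 3 beat the robust controller. We prove lower bounds for a much weaker target. Call a list $p_1,\dots,p_T$ **passing** if

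$$
\max_{t\le T}\bar J(p_t,e)>\varepsilon\qquad\text{for every }e. \tag{3}
$$

This target even allows the tag to be chosen with knowledge of the true environment.

**Theorem 4.1 (Cost of retaining few curricula).** *Fix $\varepsilon$ as above and any context length $N\ge1$.*

*(a) There is $c=c(\varepsilon)>0$ with the following property. Let $n$ be sufficiently large and let*

$$
1\le T\le\frac{c\log n}{2(\log\log n)^2}.
$$

*Suppose a randomized procedure with simulator access finds a passing list of length $T$, with probability at least $3/4$, on every favorable family of at most $n$ environments. Then its worst-case number of calls is at least*

$$
\exp\!\big(n^{c/(T\log 2T)}\big)\ \ge\ n^{\log n}. \tag{4}
$$

*(b) For every constant $T$, finding a passing list of length $T$ with tabular access is PPAD-hard, even for favorable families with 87 states.*

*(c) Suppose that, for some $a>0$, the $k$-player equilibrium problem in Fact A.1(i) cannot be solved in time $2^{k^a}$ times a polynomial in its input length. Then no polynomial-time algorithm finds passing lists of length $o(\log n/(\log\log n)^2)$ for favorable families with 87 states.*

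The proof appears in Appendices A.2–A.5.

**The length of the tag.** Part (a) and Proposition 3.2 identify the tag length needed for polynomially many calls. For fixed $\varepsilon$ and $N$, it is

$$
\log_2\log n\pm O(\log\log\log n)\quad\text{bits}.
$$

This conclusion uses no complexity assumption.

**What the theorem says about adversarial pipelines.** The case $T=1$ covers every rule for selecting, repeating, reweighting, or discarding environments before pooling. In particular, it covers adversaries that attack the distilled model directly. In our families, the control problem itself is easy: an explicit deterministic policy uses the context to earn at least $1-\varepsilon/2$ everywhere. The difficulty lies in obtaining a good policy through the choice of curriculum.

**Why a distilled model reveals an equilibrium.** In the construction, each expert announces the name of its environment. The distilled model therefore emits independent samples from its posterior. The environment reads conditional frequencies in these samples as a mixed strategy profile, and its own name proposes deviations from that profile. A deviation drawn from the profile has zero expected gain, which keeps average regret small. Away from equilibrium, an adversary can propose a profitable deviation. Nesting $O(\log 2T)$ such tests amplifies this advantage enough to defeat one model. Concatenating $T$ blocks defeats the entire list.

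**Bounding the Number of Draws.** Model (1) is equivalent to drawing $H$ experts independently from the posterior and following the $h$th at step $h$. More generally, an *$r$-draw model* draws $r$ experts and assigns the time steps among them by a fixed schedule. The case $r=1$ is posterior sampling, which Lee et al. (2023) obtain by adding the episode history to the query.

Consider the following pooled loop. Start with one copy of each environment. In round $t$, let $p_t$ be the normalized counts, and add one copy of an environment maximizing $R_e(p_t)$.

**Theorem 4.2 (Performance of the pooled loop).** *Let $R_e$ denote the regret of an $r$-draw model, and suppose it satisfies (2). Then*

$$
\min_{t\le n}\max_eR_e(p_t)\ \le\ \frac1n\sum_{t=1}^n\max_eR_e(p_t)\ \le\ 4\varepsilon^{1/(r+1)}. \tag{5}
$$

The proof appears in Appendix A.6. The loop keeps the two phases of CORE but directs the adversary at the distilled model. Theorem 4.1 rules out an efficient horizon-independent bound that tends to zero with $\varepsilon$ for model (1).

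## 5 RELATED WORK

**In-context and robust RL.** Lee et al. (2023) and Lin et al. (2023) analyze supervised pretraining under a given task distribution. Buening et al. (2023) optimize the prior against a Bayes-optimal policy, which is a zero-sum problem. Expert distillation need not be Bayes-optimal, and our reduction embeds general-sum games in the choice of its prior. Hardness results for robust MDPs (Wiesemann et al., 2013; Kitamura et al., 2026) concern evaluating or optimizing policies. In our tabular families, policies are easy to evaluate and a near-optimal one is explicit.

**Mixtures from average-case solvers.** R. Chen et al. (2017) obtain robust mixtures from an average-case oracle and show that derandomizing them is NP-hard in general. Klein & Young (2015) bound iteration counts using instances that have no sparse solution. Here a solution of support one is guaranteed to exist, yet nearly logarithmic support is needed for efficient search. Foster et al. (2023) prove related hardness for sparse coarse correlated equilibria in Markov games.

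**Fixed points and forecast testing.** Fixed points yield distributions with pointwise guarantees in Levin (1976) and Müller & Norets (2016). Fortnow & Vohra (2009) build tests that accept the truth but force an ignorant forecaster to solve hard problems. Hazan & Kakade (2012) extract equilibria from calibrated forecasts. We borrow this testing viewpoint. Our test runs inside an MDP, sees only sampled actions, and defeats $T$ models using environment names of $O(T\log 2T\log 2k)$ bits. This length bound gives the near-matching threshold.

## 6 DISCUSSION AND LIMITATIONS

An adversarial process produces examples together with the rounds in which they arose. Discarding the round index can turn an efficient route to robustness into an intractable one, even when distillation is exact.

The lower bounds are worst-case statements and do not predict failure on the BRIDGE benchmarks. They assume frozen context, environment-independent queries, and optimal experts from the given family. The hard families have long horizons and many actions, and those in part (a) also have large state spaces. We have not closed the factor $(\log\log n)^2$ in the number of curricula, and we do not claim that the exponent in (5) is optimal.

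## REFERENCES

Anonymous. BRIDGE: Robustness as dynamic generalization without parameter updates. Submitted to ICLR 2027, 2026.

Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 2016.

T. K. Buening, C. Dimitrakakis, H. Eriksson, D. Grover, and E. Jorge. Minimax-Bayes reinforcement learning. *AISTATS*, 2023.

R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

X. Chen, Y. Cheng, and B. Tang. Well-supported vs. approximate Nash equilibria: Query complexity of large games. *ITCS*, 2017.

K. Fan. A minimax inequality and applications. In *Inequalities III*, 1972.

L. Fortnow and R. Vohra. The complexity of forecast testing. *Econometrica*, 2009.

D. Foster, N. Golowich, and S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.

Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

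E. Hazan and S. Kakade. (Weak) calibration is computationally hard. *COLT*, 2012.

T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

J. Lee, A. Xie, A. Pacchiano, Y. Chandak, C. Finn, O. Nachum, and E. Brunskill. Supervised pretraining can learn in-context reinforcement learning. *NeurIPS*, 2023.

L. Levin. Uniform tests of randomness. *Soviet Mathematics Doklady*, 1976.

L. Lin, Y. Bai, and S. Mei. Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. arXiv:2310.08566, 2023.

U. Müller and A. Norets. Coverage inducing priors in nonstandard inference problems. *Journal of the American Statistical Association*, 2016.

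A. Rubinstein. Inapproximability of Nash equilibrium. *STOC*, 2015. arXiv:1405.3322.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

## A PROOFS OF THE GUARANTEES

### A.1 Existence and Tagged Search

**Proof of Lemma 3.1.** Let $u$ be uniform on $\mathcal E$, and put $p_\rho=(u+\rho)/2$ for each distribution $\rho$. Since $p_\rho$ has full support, $R_e(p_\rho)$ is continuous in $\rho$. The function

$$
F(\rho,\rho')=\sum_e\big(\rho'(e)-\rho(e)\big)R_e(p_\rho)
$$

is continuous in $\rho$, affine in $\rho'$, and zero when $\rho'=\rho$. For any such function on a simplex, the inequality of Fan (1972) gives $\rho$ with $F(\rho,\rho')\le0$ for all $\rho'$. Regrets are nonnegative and $\rho\le2p_\rho$, so

$$
\max_eR_e(p_\rho)\le\sum_e\rho(e)R_e(p_\rho)\le2\varepsilon.\qquad\square
$$

**Proof of Proposition 3.2.** Start with weights $w_1(e)=1$ and let $p_t\propto w_t$. Estimate each $R_e(p_t)$ by $\widehat R_{t,e}\in[0,1]$, using $O(\varepsilon^{-2}\log(nT))$ runs of the expert and of the model. By Hoeffding's inequality, all errors are at most $\varepsilon/4$ with probability at least $3/4$. Set $w_{t+1}(e)=w_t(e)(1+\widehat R_{t,e})$.

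On this event, (2) and the inequality $2^z\le1+z$ on $[0,1]$ give

$$
2^{\sum_t\widehat R_{t,e}}\le\sum_{e'}w_{T+1}(e')\le n(1+5\varepsilon/4)^T.
$$

Hence $T^{-1}\sum_tR_e(p_t)\le\varepsilon/4+(\varepsilon/2+5\varepsilon/4)/\log2<3\varepsilon$. With tabular access, the posterior in (1) is computed by multiplying transition and reward likelihoods. $\square$

### A.2 Encoding a Game in a Family of MDPs

Consider a game with $k$ players, actions $\{0,1\}$, and payoffs $U_i\in[0,1]$. Extend the payoffs to mixed profiles $x\in[0,1]^k$ by taking expectations. A profile is a *$\delta$-equilibrium* if $U_i(b,x_{-i})\le U_i(x)+\delta$ for all $i$ and $b$.

**Fact A.1.** *There is a constant $\delta_0\in(0,1)$ for which both statements hold.*

*(i) Finding a $\delta_0$-equilibrium of a binary-action polymatrix game of degree three is PPAD-complete (Rubinstein, 2015, Theorem 1).*

*(ii) A randomized algorithm that finds a $\delta_0$-equilibrium of every $k$-player binary-action game with probability at least $2/3$ needs $2^{\Omega(k/\log k)}$ payoff queries (X. Chen et al., 2017, building on Babichenko, 2016).*

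Put $\delta=\delta_0/2$. Suppose $U_i$ depends only on a set $I(i)$ of at most $d+1$ players, including $i$. We have $d=3$ in (i) and $d=k-1$ in (ii).

**Parameters.** Given $T$, let $D$ be the least integer with

$$
(1+\delta/2)^D\ge(8T/\varepsilon)\log(2/\varepsilon).
$$

Define

$$
L=TD,\qquad m=2^D(2k)^L,\qquad \ell=\lceil\log_2(4k/\delta)\rceil,
$$

$$
M=\Big\lfloor\frac{\varepsilon2^D}{4T}\Big\rfloor,\qquad H=2+TMDm\ell,\qquad C=\lceil2TH/\varepsilon\rceil .
$$

Since $2^D\ge8T/\varepsilon$, we have $M\ge\varepsilon2^D/(8T)$. Consequently,

$$
TM\,2^{1-D}\le\varepsilon/2,\qquad M\big(\tfrac12+\tfrac\delta4\big)^D\ge\log(2/\varepsilon). \tag{6}
$$

**Environments, actions, and states.** Let $\Sigma=[k]\times\{0,1\}$. An environment is a triple

$$
e=(\kappa,\sigma,z)\in\mathcal E=[3]\times\Sigma^L\times[C],
$$

consisting of a *key*, a *word*, and a *copy index*. The word is divided into $T$ consecutive blocks of length $D$. The actions are the elements of $\mathcal E$ and one further action, `safe`.

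The states are `start`, `idle`, an absorbing end state, three absorbing signal states, and the registers $\{0,1,\bot\}^{d+1}$. There are $6+3^{d+1}$ states, or 87 when $d=3$. Absorbing states pay nothing.

For fixed $\varepsilon$, we have $D=O(\log2T)$. Thus, for some $c_0=c_0(\varepsilon)\ge1$,

$$
T\log2\le\log|\mathcal E|\le c_0\,T\log(2T)\log(2k). \tag{7}
$$

Also, $H$, $k$, and $(2k)^L$ are all at most $|\mathcal E|$.

**Rewards.** Environment $e=(\kappa,\sigma,z)$ begins in `start`. In nonabsorbing states it applies the first relevant rule below.

1. Action $e$ at time $h$ ends the episode with reward $1-\varepsilon(h-1)/(2H)$. We call this a *hit*.
2. At time 1, `safe` pays $1/2$ and leads to signal state $\kappa$. At later times it ends the episode with reward $1-\varepsilon/2$.
3. An action whose key differs from $\kappa$ ends the episode with reward zero.
4. Any other action leads to the blank register at time 1. It advances the test below at times $2,\dots,H-1$, and it pays $1-\varepsilon/2$ at time $H$.

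Every case left unspecified ends the episode with reward zero.

**The test.** On a fixed schedule, the environment runs $M$ *trials* for each of the $T$ blocks. A trial has one *stage* for each of the $D$ positions in its block. Each stage lasts $m\ell$ steps.

Consider the stage for position $j$, where $\sigma_j=(i,b)$. The register starts blank and has one slot for each player in $I(i)$. An action *reports* $(i',b')$ if its word begins with $\sigma_1\cdots\sigma_{j-1}$ and has $(i',b')$ at position $j$. Each slot stores the bit of the first report for its player. Slot $i$ accepts reports only during the first $m$ steps, while the other slots accept them throughout the stage.

Let $v$ be the register at the end of the stage. The stage *fires* with probability

$$
\begin{cases}
1,&v_i=\bot,\\[2pt]
\tfrac12\big(1+U_i(b,v_{-i})-U_i(v_i,v_{-i})\big),&v_i\ne\bot,
\end{cases} \tag{8}
$$

where other blank slots are read as $0$. If it does not fire, the state is `idle` for the rest of the trial. If all $D$ stages fire, the trial raises an *alarm*, which ends the episode with reward zero. A trial without an alarm finishes in the blank register.

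**Lemma A.2 (Experts, collector, and distilled model).** *In this family, $J^*(e)=1$ and $V^{\rm rob}=1/2$. Every max-min controller starts with `safe`. Given such a collector's context from an environment with key $\kappa$, the model $q_p$ plays independent actions with law $\mu=p(\cdot\mid\kappa)$ until absorption.*

Here $\mu$ is uniform on the environments with key $\kappa$ if that key has probability zero.

*Proof.* At most one reward is paid per episode. A hit pays strictly more than any alternative available then or later. Action $e$ is therefore uniquely optimal in every nonabsorbing state, and $J^*(e)=1$.

Suppose a policy without context starts with `safe` with probability $1-\lambda$. Some key receives probability at most $\lambda/3$ in its first action. In environments with that key, the return is at most $(1-\lambda)/2+\lambda/3=1/2-\lambda/6$. Thus $V^{\rm rob}=1/2$, attained exactly when $\lambda=0$.

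The resulting context shows the signal state, and its law depends only on the key. Equation (1) gives the last claim. $\square$

We take the collector, and the experts in absorbing states, to play `safe`. The explicit policy mentioned in Section 4 reads the key from the context, plays any action with that key, and then plays `safe`.

### A.3 A Single Stage

Fix a key and an action law $\mu$ supported on it. We analyze a *virtual run* in which rule 1 is disabled, so that action $e$ is processed like any other action with the correct key.

For a prefix $\alpha$ of length less than $L$, let $\mu(\alpha)$ be the probability that an action's word begins with $\alpha$. Let $\mu(\alpha,i)$ be the probability that it also has player $i$ in the next position. Let $\mu(\alpha,i,b)$ additionally require bit $b$ there. Define

$$
x_i^{\mu,\alpha}=\frac{\mu(\alpha,i,1)}{\mu(\alpha,i)},\qquad \lambda_i=(1-\mu(\alpha,i))^m,
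$$

with $0/0=0$. Let $g_\mu(\alpha,i,b)$ be the firing probability of a stage with prefix $\alpha$ and symbol $(i,b)$.

**Lemma A.3 (Average and adversarial firing).** *For every $\mu$ and $\alpha$,*

$$
\sum_{i,b}\mu(\alpha,i,b)\,g_\mu(\alpha,i,b)\le\frac{\mu(\alpha)}2+\frac{k}{2m}. \tag{9}
$$

*If $x^{\mu,\alpha}$ is not a $\delta$-equilibrium, then some $(i,b)$ satisfies*

$$
g_\mu(\alpha,i,b)\ge\tfrac12+\tfrac\delta4. \tag{10}
$$

*Proof.* Write $x=x^{\mu,\alpha}$. Condition on which actions report and on the players they report for. This determines the set of blank slots. The filled slots use distinct actions, so they hold independent bits with means $x_{i'}$.

Slot $i$ is blank with probability $\lambda_i$. Put $W_b=\mathbb E[\mathbf 1\{v_i\ne\bot\}\,U_i(b,v_{-i})]$. The law of $v$ does not depend on $b$, so (8) and the conditional independence give

$$
g_\mu(\alpha,i,b)=\frac{1+\lambda_i}2+\frac{W_b-(1-x_i)W_0-x_iW_1}2. \tag{11}
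$$

The second term averages to zero when $b$ has mean $x_i$. The left side of (9) therefore equals $\sum_i\mu(\alpha,i)(1+\lambda_i)/2$. The inequality $y(1-y)^m\le1/m$ on $[0,1]$ proves (9).

For (10), first suppose that some $\lambda_i\ge1/2$. Choose this $i$ and a bit maximizing $W_b$. Equation (11) gives firing probability at least $3/4$.

Otherwise, choose $(i,b)$ with $U_i(b,x_{-i})-U_i(x)>\delta$. Each slot $i'\ne i$ is blank with probability $\lambda_{i'}^{\ell}\le2^{-\ell}$. All these slots are therefore filled with probability at least $1-\delta/4$. Given that they are filled, the stage fires with probability one if slot $i$ is blank, and with probability at least $(1+\delta)/2$ if it is filled. Hence

$$
g_\mu(\alpha,i,b)\ge(1-\delta/4)\,\frac{1+\delta}2\ge\tfrac12+\tfrac\delta4.\qquad\square
$$

### A.4 Small Average Regret and a Common Worst Case

Different stages use disjoint actions and fresh randomness. A virtual trial for block $t$ therefore raises an alarm with probability

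$$
G_t^\mu(\sigma)=\prod_{j=(t-1)D+1}^{tD}g_\mu(\sigma_{<j},\sigma_j),
$$

independently of earlier trials.

Couple the actual and virtual runs using the same $H$ actions and the same coins. They agree until the first hit. If the virtual run has no alarm, the actual return is at least $1-\varepsilon/2$. If it has an alarm and no action equals $e$, the actual return is zero. For $e=(\kappa,\sigma,z)$ and $\mu=p(\cdot\mid\kappa)$, it follows that

$$
R_e(p)\le\frac\varepsilon2+M\sum_{t=1}^TG_t^\mu(\sigma), \tag{12}
$$

$$
\bar J(p,e)\le H\mu(e)+\exp\!\big(-MG_t^\mu(\sigma)\big)\quad\text{for each }t. \tag{13}
$$

**Proposition A.4 (Every curriculum succeeds on average).** *The family is $\varepsilon$-distillable, and hence favorable.*

*Proof.* Fix a key and a block, and draw $e\sim\mu$. Let $A_u$ be the expected product of the first $u$ factors of $G_t^\mu(\sigma)$, with $A_0=1$.

The product of the first $u-1$ factors lies in $[0,1]$ and is determined by the prefix preceding the $u$th position of the block. There are at most $(2k)^{L-1}$ such prefixes. Multiplying (9) by this product and summing over prefixes gives

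$$
A_u\le\frac{A_{u-1}}2+(2k)^{L-1}\frac{k}{2m}=\frac{A_{u-1}}2+\frac{2^{-D}}4.
$$

Thus $A_D\le2^{-D}+2^{-D}/2\le2^{1-D}$. By (12) and (6), the average regret under $\mu$ is at most $\varepsilon$. Averaging over keys proves (2). The remaining conditions follow from Lemma A.2 and the construction. $\square$

**Proposition A.5 (Every passing list contains an equilibrium).** *Let $p_1,\dots,p_T$ be passing, and put $\mu_t=p_t(\cdot\mid\kappa=1)$. Then one of the profiles*

$$
x^{\mu_t,\alpha},\qquad t\in[T],\quad (t-1)D\le|\alpha|<tD, \tag{14}
$$

*is a $\delta$-equilibrium. There are at most $|\mathcal E|$ such profiles, and they can be computed without consulting the payoffs.*

*Proof.* Suppose none is a $\delta$-equilibrium. Build $\sigma$ from left to right. At each position in block $t$, use (10) for $\mu_t$ and the prefix built so far. This gives

$$
G_t^{\mu_t}(\sigma)\ge\big(\tfrac12+\tfrac\delta4\big)^D\qquad\text{for every }t.
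$$

Next, $\sum_z\sum_t\mu_t(1,\sigma,z)\le T$. Some copy index $z$ therefore has $\sum_t\mu_t(1,\sigma,z)\le T/C\le\varepsilon/(2H)$.

For $e=(1,\sigma,z)$, equations (13) and (6) now give $\bar J(p_t,e)\le\varepsilon$ for every $t$. This contradicts (3).

Each prefix occurs once in (14), and there are fewer than $(2k)^L$ prefixes. The profiles are ratios of sums of curriculum weights. $\square$

### A.5 Proof of Theorem 4.1

**Part (a).** Put $c=1/(4c_0)$ and

$$
y=n^{1/(c_0T\log2T)},\qquad k=\lfloor y/2\rfloor .
$$

For large $n$, the restriction on $T$ implies $\log2T\le\log\log n$, and hence $y\ge(\log n)^8$.

Apply the construction to an arbitrary $k$-player game, with $d=k-1$. By (7) and Proposition A.4, it gives a favorable family of at most $n$ environments. Each transition can be simulated with at most two payoff queries, through (8). The experts, the collector, and all models $q_p$ are independent of the payoffs.

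Suppose the procedure makes at most $Q$ calls. Run it and form the profiles (14). Estimate all $2k$ deviation gains of each profile to within $\delta/2$ by sampling. Hoeffding's inequality makes all estimates accurate with probability at least $11/12$, using $O(nk\delta^{-2}\log(nk))\le n^3$ payoff queries. Return the profile whose largest estimated gain is smallest.

By Proposition A.5, the result is a $2\delta=\delta_0$-equilibrium with probability at least $3/4-1/12=2/3$. Fact A.1(ii) gives, for large $n$,

$$
2Q+n^3\ge2^{\Omega(k/\log k)}\ge3\exp(y^{1/4}).
$$

Since $\exp(y^{1/4})\ge n^{\log n}\ge n^3$, we obtain $Q\ge\exp(y^{1/4})$. This is (4).

**Part (b).** Apply the construction to a game from Fact A.1(i), with $d=3$. For constant $T$, equation (7) gives $|\mathcal E|=k^{O(1)}$, so all tables can be written in polynomial time. Given a passing list, compute the profiles (14) and evaluate their deviation gains exactly. Proposition A.5 guarantees that one of them solves the game.

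**Part (c).** Use the same reduction with $T=\lceil k^{a/2}\rceil$, and let $n=|\mathcal E|$. Equation (7) gives $\log n=O(T\log^2k)$ and $\log\log n=\Omega(\log k)$. Thus $\log n/(\log\log n)^2=O(T)$.

For large $k$, the supposed algorithm therefore returns at most $T$ curricula. Pad the list by repetition and decode it as in part (b). The total time is $2^{O(T\log^2k)}\le2^{k^a}$ times a polynomial in the game's input length, contrary to the hypothesis. $\square$

### A.6 Proof of Theorem 4.2

Let $w_t$ be the counts before round $t$, and let $e_t$ be the environment added in that round. Write $w=w_{n+1}$ and $p=w/(2n)$. Define

$$
Z_t(\xi)=\sum_ew_t(e)B_e(\xi),\qquad Z=Z_{n+1},
$$

so that $\sum_\xi Z(\xi)=2n$. The regret in $e$ conditional on context $\xi$ has the form

$$
R_e(p_t\mid\xi)=\sum_{f_1,\dots,f_r\in\mathcal E}\Lambda_e(f_1,\dots,f_r)\prod_{i=1}^rp_t(f_i\mid\xi), \tag{15}
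$$

where $\Lambda_e\in[0,1]$ is the regret of following the listed experts according to the schedule.

Fix $K\ge1$. Call a pair $(t,\xi)$ *early* if $Z_t(\xi)<Z(\xi)/K$, and *late* otherwise. We split

$$
\sum_{t=1}^nR_{e_t}(p_t)=\sum_{t,\xi}B_{e_t}(\xi)\,R_{e_t}(p_t\mid\xi)
$$

according to these two cases.

For fixed $\xi$, the early rounds form an initial segment. If it is nonempty and ends at $t_0$, then

$$
\sum_{t\le t_0}B_{e_t}(\xi)=Z_{t_0}(\xi)+B_{e_{t_0}}(\xi)-Z_1(\xi)\le Z_{t_0}(\xi)<Z(\xi)/K.
$$

The middle inequality holds because the initial curriculum contains every environment. Early pairs therefore contribute at most $2n/K$.

For a late pair, $w_t\le w$ gives $p_t(f\mid\xi)\le Kp(f\mid\xi)$ for every $f$. The coefficients in (15) are nonnegative, so $R_e(p_t\mid\xi)\le K^rR_e(p\mid\xi)$. Late pairs therefore contribute at most

$$
K^r\sum_tR_{e_t}(p)\le K^r\sum_ew(e)R_e(p)\le2nK^r\varepsilon .
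$$

Since $e_t$ maximizes regret in round $t$,

$$
\frac1n\sum_{t=1}^n\max_eR_e(p_t)\le\frac2K+2K^r\varepsilon .
$$

Taking $K=\varepsilon^{-1/(r+1)}$ proves (5). $\square$
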